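# MINIMAX ESTIMATION OF A GROUP SPECTRUM FROM AN ENSEMBLE OF HETEROGENEOUS SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a group log spectrum from $M$ signals of length $T$, when each signal has its own random spectrum. The signals are causal, invertible linear processes with independent sub-exponential innovations. The group log spectrum has $L_2$ smoothness $\alpha>1/2$. The individual deviations from it have $L_p$ smoothness $\beta>1/p$, where $p\ge2$, and sub-Gaussian size $\sigma\le1$. For all $M\ge2$ and all large $T$, we show that the minimax risk is of order
$$\frac{\sigma^2}{M}+(MT)^{-2\alpha/(2\alpha+1)}+T^{-2\alpha}+\big(\sigma^2T^{-2\beta}\big)^{2\alpha/(\alpha+\kappa)},\qquad \kappa=\Big(\frac2p-\frac12\Big)_+ .$$
The last term is the price of individual structure that no signal resolves. For $p\ge4$, one aggregate attains this rate simultaneously over any compact range of the parameters. For $p<4$, adaptation is impossible when $M$ is large, and the loss is a power of $T$. We also find exactly how large $M$ may be if the group log spectrum, or a moment of the cepstral coefficients, is to be estimated as if the individual spectra had been observed.

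*Curve aggregation; Incidental parameters; Minimax estimation; Random effects; Replicated time series; Spectrum.*

## 1. Introduction

A study in neuroscience or seismology typically records one signal per subject or event, and asks for the spectrum of the group. Bunea, Ombao and Auguste (2006) proposed to aggregate the individual spectral estimates by least squares. For a fixed number of signals, and in the approximate regression model for log periodograms, they obtained the rate $T^{-2\alpha/(2\alpha+1)}$. They observed that spectra vary within a group, but their analysis gives all signals the same spectrum. This leaves two questions: how much is gained by collecting more signals, and what does the variation between them cost? We answer both for the observed time series themselves.

Our framework is the following. The $m$-th signal, $1\le m\le M$, has spectrum $g_m=e^{F_m}$, where
$$F_m(\nu)=f(\nu)+Z_m(\nu),\qquad \nu\in[0,1]. \tag{1.1}$$
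All these functions are real, even and periodic. The $Z_m$ are independent copies of a centered random function $Z$, and the target is the *group log spectrum* $f$. Let $c_k^{(m)}$ be the Fourier (cepstral) coefficients of $F_m$, and put
$$\Psi_m(\nu)=\sum_{j\ge0}\psi^{(m)}_je^{-2\pi ij\nu}=\exp\Big\{\tfrac12c^{(m)}_0+\sum_{k\ge1}c^{(m)}_ke^{-2\pi ik\nu}\Big\},$$
so that $|\Psi_m|^2=g_m$. We observe
$$X^{(m)}_t=\sum_{j\ge0}\psi_j^{(m)}\varepsilon^{(m)}_{t-j},\qquad t=1,\dots,T. \tag{1.2}$$
The innovations are i.i.d. and independent of the $Z_m$. Their law is unknown, with mean zero, variance one and $Ee^{|\varepsilon|/B}\le2$. Gaussian signals are a special case.

Let $\|v\|_{\beta,p}=\|v\|_p+\sup_{h>0}h^{-\beta}\|\Delta_h^{\lfloor\beta\rfloor+1}v\|_p$ be the norm of the periodic generalized Lipschitz space $Lip^*(\beta,p)$, where $\Delta_h$ is the difference operator. We write $\|\ \|$ for the $L_2$ norm. Fix $A\ge1$, $B\ge2$ and $2\le p\le\infty$. For $\alpha>1/2$, $\beta>1/p$ and $0\le\sigma\le1$, let $\mathcal P(\alpha,\beta,\sigma)$ be the set of models (1.1)–(1.2) with
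$$\|f\|_{\alpha,2}\le A,\qquad E\exp\big(\|Z\|_{\beta,p}^2/\sigma^2\big)\le2. \tag{1.3}$$
The value $\sigma=0$ means $Z=0$, the case of a common spectrum. The bound $\sigma\le1$ is a normalization, and any other constant would do.

Models with random spectra go back to Diggle and Al Wasel (1997). Functional versions of (1.1) were developed by Freyermuth, Ombao and von Sachs (2010), Krafty, Hall and Guo (2011) and Chau and von Sachs (2016). These papers rest on large-$T$ approximations to the periodogram, and their theoretical results include consistency and upper risk bounds. We know of no matching lower bound for the time series model. For a common spectrum, Cai, Ren and Zhou (2013) and Klockmann and Krivobokova (2024) give optimal rates for the associated Toeplitz matrix.

If the curves $F_m$ were observed with additive noise on a common grid of $T$ points, the rate to expect would be $M^{-1}+T^{-2\alpha}$, as in Cai and Yuan (2011). A signal, however, depends nonlinearly on $F_m$, so that a bias remains after averaging over the ensemble. This is the incidental parameter problem of Neyman and Scott (1948). Dhaene and Jochmans (2015) reduce such biases for finite dimensional individual parameters, and Okui and Yanagi (2019) do so for individual autocovariances. Here the incidental parameter is a whole function, and part of the bias cannot be removed.

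We show that this irreducible part is *quadratic* in the unresolved part of $Z$, we compute its exact order, and we construct an estimator whose bias is no larger. Section 2 describes the algorithm and gives the minimax rate and the results on adaptation. Section 3 determines when the individual spectra may be treated as observed. Section 4 concludes, and the longer proofs are in the Appendix.

## 2. Estimation of the group log spectrum

Throughout, we set
$$\kappa=(2/p-1/2)_+,\qquad s=\min\{\alpha-1/2,\ \beta-1/p,\ 1/2\}.$$
The algorithm has an integer order $r$, and we assume $r\ge4\alpha/s$. The positive constants $c,C,T_0$ depend only on $\alpha,\beta,p,A,B,r$, and we always take $T\ge T_0$. We denote by $K_N$ the Fejér kernel, with Fourier coefficients $(1-|k|/N)_+$, and by $S_d$ the Fourier partial sum of degree $d$.

### 2.1. An estimation algorithm

We replace the log periodogram of each signal by a surrogate with a much smaller bias. For $y>0$ define
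$$H(y;u_1,\dots,u_r)=\log y-\sum_{j=1}^r\frac1j\binom rj^{-1}\sum_{|J|=j}\ \prod_{i\in J}\Big(1-\frac{u_i}y\Big),$$
where $J$ ranges over subsets of $\{1,\dots,r\}$. On the diagonal, $H(y;u,\dots,u)$ is the Taylor polynomial of $\log u$ at $y$. Moreover,
$$\partial_yH=\frac1y\prod_{i=1}^r\Big(1-\frac{u_i}y\Big), \tag{2.1}$$
since both sides are symmetric, affine in each $u_i$, and equal on the diagonal.

Let $n=\lfloor T/(3r+3)\rfloor$ and $b=\lceil\sqrt n\rceil$, and choose an integer $1\le D\le n/2$.

1. Cut each signal into consecutive blocks $0,1,\dots,r$ of length $3n$. Discard the first $n$ values of each block, and call the others $x_1,\dots,x_{2n}$. Put $I_N(\nu)=N^{-1}|\sum_{t\le N}x_te^{-2\pi i\nu t}|^2$.
2. Compute $Q_0=K_b*I_{2n}$ in block $0$, and $Q_i=2I_{2n}-I_n$ in block $i\ge1$. With the pilot estimate $y=Q_0+1/n$, form the surrogate
$$Y(\nu)=H\big(y(\nu);Q_1(\nu),\dots,Q_r(\nu)\big).$$
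3. Let $\bar Y'$ and $\bar Y''$ be the averages of the surrogates over the first $\lfloor M/2\rfloor$ signals and over the others. The final estimator $\widehat f_D$ is the $L_2$ projection of $\bar Y''$ on the span of the curves $S_d\bar Y'$, for $d=\lceil2^{-j}D\rceil$, $j\ge0$.

The statistic $Q_i$ uses the trapezoidal lag window of Politis and Romano (1995). Removing bias by a Taylor expansion evaluated on separate subsamples is a known device; see Robins, Li, Tchetgen and van der Vaart (2008) and Koltchinskii and Li (2023). Here the subsamples are dependent and the $Q_i$ are not consistent, and the work lies in showing that neither fact costs anything in the rate. Step 3 is the least squares aggregation of Bunea, Ombao and Auguste (2006).

### 2.2. Bias and variance of the surrogate

The following representation takes the place of the regression model for the log periodogram. We drop the index $m$.

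**Theorem 2.1.** *For every model in $\mathcal P(\alpha,\beta,\sigma)$ we can write $Y=F+\xi+\zeta$, where*

*(a) $E\xi=0$, and $E\langle\xi,\varphi\rangle^2\le C\|\varphi\|^2/T$ for all real $\varphi\in L_2$;*

*(b) $E\|\zeta\|^2\le C(T^{-2\alpha}+\sigma^2T^{-2\beta})$;*

*(c) $\|S_dE\zeta\|\le C(T^{-\alpha}+d^{\kappa}\sigma^2T^{-2\beta})$ for $1\le d\le n/2$.*

The proof is in the Appendix.

**Remark 1.** Part (c) is the main point. The individual error contains a term of order $\sigma T^{-\beta}$, but only its square survives in the bias. The ordinary periodogram has no such property. Even for the analytic spectrum $1+\frac12\cos2\pi\nu$, its expectation is $1+\frac12(1-1/T)\cos2\pi\nu$, which is off by order $1/T$.

### 2.3. Rates of convergence of the aggregate

Define
$$R=\frac{\sigma^2}{M}+(MT)^{-2\alpha/(2\alpha+1)}+T^{-2\alpha}+\big(\sigma^2T^{-2\beta}\big)^{2\alpha/(\alpha+\kappa)}.$$

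**Theorem 2.2.** *For all $M\ge2$, $T\ge T_0$ and $0\le\sigma\le1$,*
$$cR\le\inf_{\widehat f}\ \sup_{\mathcal P(\alpha,\beta,\sigma)}E\|\widehat f-f\|^2\le CR.$$
*The lower bound already holds for Gaussian innovations. The upper bound is attained by $\widehat f_D$, with $D=\lfloor n/2\rfloor$ if $p\ge4$ or $\sigma=0$, and otherwise with*
$$D=\min\big\{\lfloor n/2\rfloor,\ \lceil(\sigma^2T^{-2\beta})^{-1/(\alpha+\kappa)}\rceil\big\}.$$

**Proof of the upper bound.** By Theorem 2.1(a) and (b), any fixed orthogonal projection $P$ of rank $k\ge1$ satisfies
$$E\|P(Y-EY)\|^2\le C(\sigma^2+k/T). \tag{2.2}$$
Let $\mu=S_DEY$. By part (c), $\|\mu-f\|\le C(D^{-\alpha}+D^\kappa\sigma^2T^{-2\beta})$.

The projection $P$ of Step 3 has rank at most $2+\log_2D$, is independent of $\bar Y''$, and satisfies $PEY=P\mu$. For each $d$ used in Step 3, the theorem of Pythagoras and (2.2) give
$$\begin{aligned}E\|\widehat f_D-\mu\|^2&=E\|\mu-P\mu\|^2+E\|P(\bar Y''-EY)\|^2\\
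&\le E\|\mu-S_d\bar Y'\|^2+\frac CM\Big(\sigma^2+\frac{\log T}T\Big)\\
&\le\|\mu-S_d\mu\|^2+\frac CM\Big(\sigma^2+\frac{d+\log T}T\Big).\end{aligned}$$
Also $\|\mu-S_d\mu\|\le\|\mu-f\|+Cd^{-\alpha}$. Taking $d$ of order $\min\{D,(MT)^{1/(2\alpha+1)}\}$, we obtain
$$E\|\widehat f_D-f\|^2\le C\Big\{\frac{\sigma^2}M+(MT)^{-2\alpha/(2\alpha+1)}+D^{-2\alpha}+D^{2\kappa}\sigma^4T^{-4\beta}\Big\}.$$
The stated choice of $D$ bounds this by $CR$. The lower bound is proved in the Appendix. ■

**Remark 2.** For a common spectrum the rate is $(MT)^{-2\alpha/(2\alpha+1)}+T^{-2\alpha}$. Additional signals therefore improve on the single signal rate until $M$ reaches the order $T^{2\alpha}$.

**Remark 3.** For $\sigma=1$, the last term of $R$ is $T^{-4\beta}$ if $p\ge4$, and $T^{-8\alpha\beta/(2\alpha+1)}$ if $p=2$. It dominates $T^{-2\alpha}$ when $\alpha+\kappa>2\beta$. An oscillation of $Z$ finer than $1/T$ cannot be seen, but by Jensen's inequality it raises the local average of $e^Z$, by an amount proportional to its squared amplitude. When $p<4$, this increase can be concentrated in a narrow band, where it imitates a peak of $f$.

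### 2.4. Adaptation

The value $p=4$ separates two different situations.

**Corollary 2.3.** *(a) Let $p\ge4$. The estimator $\widehat f_{\lfloor n/2\rfloor}$ depends only on $r$. It attains the minimax rate for all $A,B,\sigma$ and all $\alpha,\beta$ with $4\alpha/s\le r$.*

*(b) Let $2\le p<4$, $1/2<\alpha_1<\alpha_2$, $1/p<\beta_2<\beta_1$, $2\beta_2<\alpha_1+\kappa$ and $0\le\sigma_1\le1$. Every estimator has maximal risk at least*
$$c\,T^{-4\alpha_1\beta_2/(\alpha_1+\kappa)}$$
*on one of the classes $\mathcal P(\alpha_1,\beta_1,\sigma_1)$ and $\mathcal P(\alpha_2,\beta_2,1)$. If $M\ge T^{2\alpha_2}$, this exceeds both minimax risks by a positive power of $T$.*

Part (a) is contained in Theorem 2.2, and part (b) is proved in the Appendix.

**Remark 4.** Take $p=2$, $\alpha_1=2$, $\sigma_1=0$, $\alpha_2=3$, $\beta_2=1$ and $M\ge T^6$. The two minimax rates are $T^{-4}$ and $T^{-24/7}$, yet no estimator does better than $T^{-16/5}$ on both classes. Thus, on $L_2$ Lipschitz balls, minimax adaptation can fail once the spectra are allowed to vary.

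## 3. Inference as if the spectra were observed

Suppose now that $\sigma=1$. A statistician who saw the individual spectra would use $\bar F=M^{-1}\sum_mF_m$, which obeys the central limit theorem in $L_2$. An estimator within $o(M^{-1/2})$ of $\bar F$ has the same limit law. We let $T\to\infty$, with $M$ depending on $T$, and put
$$\gamma=\min\Big\{2\alpha,\ \frac{4\alpha\beta}{\alpha+\kappa}\Big\}.$$

**Theorem 3.1.** *There is an estimator with $\sup_{\mathcal P(\alpha,\beta,1)}M\,E\|\widehat f-\bar F\|^2\to0$ if and only if $M=o(T^\gamma)$.*

**Proof.** Let $\bar Y$ be the average of all $M$ surrogates. The curves $S_dY_m-F_m$ are i.i.d., so Theorem 2.1 gives
$$E\|S_d\bar Y-\bar F\|^2\le C(d^{-2\alpha}+d^{2\kappa}T^{-4\beta})+\frac CM\Big(d^{-2\alpha}+d^{-2\beta}+\frac dT\Big).$$
If $M=o(T^\gamma)$, take $d=\lceil\eta_TT^{\gamma/(2\alpha)}\rceil$, with $\eta_T\to0$ sufficiently slowly. The right side is then $o(1/M)$.

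Conversely, parts (iii) and (iv) of the proof of the lower bound in Theorem 2.2 give two models with the same law of the data and $\|f_1-f_2\|^2\ge cT^{-\gamma}$. The expectation of $\widehat f$ is the same in both. By Jensen's inequality, $E\|\widehat f-\bar F\|^2\ge\|E\widehat f-f_i\|^2$ in model $i$. One of these two quantities is at least $cT^{-\gamma}/4$. ■

The variation between signals is also of interest. For example, Krafty (2016) uses the covariances of cepstral coefficients for discrimination. Fix nonzero, real, even trigonometric polynomials $\varphi_1,\dots,\varphi_q$, and consider the moment
$$\theta=E\prod_{l=1}^q\langle F,\varphi_l\rangle.$$
Cut each signal into $q$ consecutive parts of length $\lfloor T/q\rfloor$, and apply Steps 1 and 2 to each part to obtain $Y_1,\dots,Y_q$. Let $\widehat\theta$ be the average over signals of $\prod_l\langle Y_l,\varphi_l\rangle$. Let $\bar\theta$ be the average over signals of the unobserved $\prod_l\langle F,\varphi_l\rangle$. The constants may now also depend on the $\varphi_l$.

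**Theorem 3.2.** *Let $\alpha\ge\beta$. The minimax mean squared error for $\theta$ over $\mathcal P(\alpha,\beta,1)$ is of order $M^{-1}+T^{-4\beta}$, and $\widehat\theta$ attains it. If $M=o(T^{4\beta})$, then $M\,E(\widehat\theta-\bar\theta)^2\to0$ uniformly on this class. Otherwise no estimator has this property.*

The proof is in the Appendix. Notice that the threshold $T^{4\beta}$ depends neither on $p$ nor on the order of the moment.

## 4. Conclusion

We have determined the minimax rate for the group log spectrum as a function of the number of signals, their length and the variation between them. Unresolved individual structure produces a bias that persists even with infinitely many signals. Its order fixes the ensemble size up to which the spectra may be treated as observed. Its concentration in frequency decides whether adaptation is possible.

The results concern rates. We have not optimized the constants or studied the algorithm numerically. We have not treated $\alpha\le1/2$ or $\beta\le1/p$. The lower bounds use bounded random effects, and we make no claim about the minimax rate when $Z$ is known to be Gaussian.

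## Appendix

We use three standard facts about periodic generalized Lipschitz spaces (DeVore and Lorentz, 1993; Runst and Sickel, 1996).

- For $\beta>1/p$, the space $Lip^*(\beta,p)$ is a Banach algebra and embeds in $Lip^*(\beta-1/p,\infty)$.
- The linear map $F\mapsto\log\Psi$ is bounded on it.
- The de la Vallée Poussin operator $V_Nv=(2K_{2N}-K_N)*v$ reproduces trigonometric polynomials of degree $N$, and $\|v-V_Nv\|_p\le CN^{-\beta}\|v\|_{\beta,p}$.

We also use the inequalities of Whittle (1960). For each $k\ge2$, the $L_k$ norm of a linear form, or of a centered quadratic form, in the innovations is at most a constant times the Euclidean norm of its coefficients.

### Proof of Theorem 2.1

We treat $q$ surrogates at once, as in Section 3, with $q=1$ for Theorem 2.1. In all cases $n$ is of order $T$.

Write $E_*$ for expectation given $Z$, and $\|\ \|_{(k)}$ for the corresponding $L_k$ norm of a random variable. The symbol $C_Z$ denotes a quantity of the form $C\exp(C\|Z\|_{\beta,p})$, where $C$ may also depend on $k$. By (1.3),
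$$E\big(C_Z\|Z\|_{\beta,p}^k\big)\le C\sigma^k. \tag{A.1}$$

*Step 1. Small functions.* Call $v$ *small* if $|v|\le v_1+v_2$ for nonnegative functions with
$$\|v_1\|_\infty\le C_Z,\qquad\|v_1\|_1\le C_ZT^{-2\alpha},\qquad\|v_2\|_{p/2}\le C_Z\|Z\|_{\beta,p}^2T^{-2\beta}.$$
Smallness is preserved by sums, by multiplication by $C_Z$, and by convolution with kernels of bounded $L_1$ norm. A small function satisfies
$$\|S_dv\|\le C_Z\big(T^{-\alpha}+d^\kappa\|Z\|^2_{\beta,p}T^{-2\beta}\big). \tag{A.2}$$
To see this, split $v$ into parts dominated by $v_1$ and $v_2$. The first has $L_2$ norm at most $C_ZT^{-\alpha}$. For the second, the Hausdorff–Young and Hölder inequalities give $\|S_du\|\le(2d+1)^\kappa\|u\|_{p/2}$.

Let $u$ be one of $\Psi$, $g$, $1/g$. It factors as $u_1u_2$, where $u_1$ comes from $f$ and $u_2$ from $Z$, with $\|u_1\|_{\alpha,2}\le C$ and $\|u_2-1\|_{\beta,p}\le C_Z\|Z\|_{\beta,p}$. Put
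$$u^{\rm lo}=(V_{\lfloor n/8\rfloor}u_1)(V_{\lfloor n/8\rfloor}u_2),\qquad u^{\rm hi}=u-u^{\rm lo}.$$
Then $u^{\rm lo}$ has degree at most $n/2$, and
$$|u^{\rm hi}|\le C_Z\sum_{i=1,2}|u_i-V_{\lfloor n/8\rfloor}u_i|.$$
Hence $|u^{\rm hi}|^2$ is small and $\|u^{\rm hi}\|_\infty\le C_Zn^{-s}$. Define
$$\delta^2=(K_n+K_{2n}+K_b*K_{2n})*|\Psi^{\rm hi}|^2,\qquad\Lambda=\delta^2+(V_ng-g)^2+T^{-2\alpha}.$$
Since $V_ng-g=V_ng^{\rm hi}-g^{\rm hi}$, the function $\Lambda$ is small, and $\delta+|V_ng-g|\le C_Zn^{-s}$.

Finally, let $w=(V_ng-g)/g$. The function $V_ng-g$ contains only frequencies $|k|>n$, so its product with $(1/g)^{\rm lo}$ contains only frequencies $|k|>n/2$. Therefore
$$S_dw=S_d\big\{(V_ng-g)(1/g)^{\rm hi}\big\}\qquad(d\le n/2), \tag{A.3}$$
and the function in braces is small.

*Step 2. Separating the blocks.* In each block write $x=x^{\rm in}+x^{\rm out}$. The first part contains the innovations of that block, and the second contains all earlier ones. Couplings of this kind are familiar from Wu (2005). Given $Z$, the vectors $x^{\rm in}$ of different blocks are independent.

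For $0\le\tau\le1$, let $Q_i(\tau)$, $y(\tau)$ and $Y(\tau)$ be computed from $x^{\rm in}+\tau x^{\rm out}$. These quantities depend on $\nu$, which we suppress. Primes denote derivatives in $\tau$.

Because $n$ values were discarded, $x^{\rm out}$ involves only coefficients $\psi_j$ with $j>n$. These are also coefficients of $\Psi^{\rm hi}$. The normalized Fourier transform of the first $N$ values of $x^{\rm out}$ therefore has variance at most $K_N*|\Psi^{\rm hi}|^2$. For $x^{\rm in}$ the variance is at most $\|g\|_\infty$. The inequalities of Whittle, Minkowski and Cauchy–Schwarz give, for $0\le i\le r$,
$$\|Q_i(\tau)\|_{(k)}\le C_Z,\qquad\|Q_i'(\tau)\|_{(k)}\le C_Z\delta,\qquad\|Q_i''(\tau)\|_{(k)}\le C\delta^2. \tag{A.4}$$
For $i\ge1$ we have $E_*Q_i(1)=V_ng$. The two parts of $x$ are uncorrelated. Hence $\bar Q=E_*Q_i(0)$, which is the same for all $i\ge1$, satisfies
$$|\bar Q-V_ng|\le2\delta^2. \tag{A.5}$$

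*Step 3. The pilot.* The matrix of the quadratic form $Q_0$ has Hilbert–Schmidt norm at most $(b/n)^{1/2}$. The map from the innovations to $x^{\rm in}+\tau x^{\rm out}$ has operator norm at most $\|\Psi\|_\infty$. Whittle's inequality thus bounds the fluctuation of $y(\tau)$ by $C_Zn^{-1/4}$.

The mean of $y(\tau)$ is within $\delta^2+1/n$ of $K_b*K_{2n}*g$. This is within $C_Zb^{-s}$ of $g$, because $g$ is Hölder continuous of order $s\le1/2$. Consequently
$$\|y(\tau)-g\|_{(k)}\le C_Zn^{-s/2},\qquad\|1/y(\tau)\|_{(k)}\le C_Z. \tag{A.6}$$
For the second bound, $y\ge1/n$ gives $E_*y^{-k}\le(2/g)^k+n^kP(|y-g|>g/2\mid Z)$. We then apply Markov's inequality to the first bound, with exponent $2k/s$.

The function $H$ and its derivatives are bounded by polynomials in $y$, $1/y$ and the $|u_i|$. So (A.4) and (A.6) imply
$$\|Y(\tau)\|_{(k)}\le C_Z,\qquad\|Y'(\tau)\|_{(k)}\le C_Z\delta,\qquad\|Y''(\tau)\|_{(k)}\le C_Z\delta^2. \tag{A.7}$$

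*Step 4. Independent blocks.* Write $h(y)=H(y;\bar Q,\dots,\bar Q)$. Since $H$ is affine in each $u_i$, the conditional mean of $Y(0)$ given $Z$ and the innovations of block $0$ is $h(y(0))$.

Integrate (2.1) from $g$ to $y(0)$, and use (A.5), (A.6) and $rs/2\ge2\alpha$. This yields
$$\|h(y(0))-h(g)\|_{(k)}\le C_Zn^{-(r+1)s/2}\le C_ZT^{-2\alpha}.$$
Also $h(g)$ differs from $F+(\bar Q-g)/g$ by at most $C_Z(\bar Q-g)^2$. With (A.5), we obtain
$$\|h(y(0))-F-w\|_{(k)}\le C_Z\Lambda. \tag{A.8}$$

*Step 5. Dependence has no first order effect.* Fix $\nu_1,\dots,\nu_q$, and let $\Pi(\tau)=\prod_lY_l(\tau)$, with the $l$-th factor evaluated at $\nu_l$. By (A.7),
$$|E_*\Pi''(\tau)|\le C_Z\sum_l\delta^2(\nu_l).$$
The derivative $\Pi'(0)$ is a sum with one term for each block $i$ of each part $l$.

If $i\ge1$, the term is
$$\partial_{u_i}H\cdot Q_i'(0)\cdot\prod_{l'\ne l}Y_{l'}(0).$$
The factor $\partial_{u_i}H$ does not depend on $u_i$, and $Q_i'(0)$ is bilinear in $x^{\rm in}$ and $x^{\rm out}$. The innovations of this block therefore enter the term only through $x^{\rm in}$, and they enter linearly. Its expectation is zero.

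If $i=0$, then by (2.1) the term is
$$\frac{Q_0'(0)}{y(0)}\prod_{j=1}^r\Big(1-\frac{Q_j(0)}{y(0)}\Big)\prod_{l'\ne l}Y_{l'}(0).$$
By causality, $Q_0'(0)$ does not involve the innovations of blocks $1,\dots,r$ of part $l$. Integrating these out replaces the product over $j$ by $(1-\bar Q/y(0))^r$. By (A.4)–(A.7), the expectation is at most $C_Zn^{-rs/2}\le C_ZT^{-2\alpha}$ in absolute value.

The factors of $\Pi(0)$ are independent given $Z$. Taylor's formula in $\tau$ and (A.8) now give
$$\Big|E_*\prod_{l=1}^qY_l(\nu_l)-\prod_{l=1}^q(F+w)(\nu_l)\Big|\le C_Z\sum_{l=1}^q\Lambda(\nu_l). \tag{A.9}$$

*Step 6. Conclusion.* Put
$$\xi=Y(0)-h(y(0)),\qquad\zeta=Y-F-\xi.$$
Then $E_*\xi=0$. By (A.7) and (A.8), $E_*\zeta^2\le C_Z\Lambda$ at each frequency. Integrating over $\nu$ and using (A.1) proves (b).

By (A.9) with $q=1$, the function $E_*\zeta-w$ is small. So (A.1)–(A.3) prove (c).

For (a), expand $H$ around $\bar Q$:
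$$\xi=\sum_{J\ne\emptyset}a_J\prod_{i\in J}(Q_i(0)-\bar Q).$$
The coefficients $a_J$ depend only on $Z$ and block $0$, and $\|a_J\|_{(2)}\le C_Z$. Products with different $J$ are orthogonal, even at different frequencies. Writing $\rho(\nu,\nu')$ for the conditional covariance function of $Q_1(0)$, we get
$$|E_*\xi(\nu)\xi(\nu')|\le C_Z|\rho(\nu,\nu')|.$$

Let $\sum_j\lambda_j(\nu)\varepsilon_j$ and $\sum_j\tilde\lambda_j(\nu')\varepsilon_j$ be normalized Fourier transforms of $x^{\rm in}$, each of length $n$ or $2n$. The covariance of their squared moduli is
$$\Big|\sum_j\overline{\lambda_j}\tilde\lambda_j\Big|^2+\Big|\sum_j\lambda_j\tilde\lambda_j\Big|^2+(E\varepsilon^4-3)\sum_j|\lambda_j|^2|\tilde\lambda_j|^2.$$
For any complex vector $v$, Parseval's identity gives
$$\int\Big|\sum_jv_j\tilde\lambda_j(\nu')\Big|^2d\nu'\le\frac{\|g\|_\infty}n\sum_j|v_j|^2.$$
Apply this to $\overline\lambda$, to $\lambda$ and to the coordinate vectors, and recall that $\sum_j|\lambda_j|^2\le\|g\|_\infty$. It follows that $\sup_\nu\int|\rho(\nu,\nu')|d\nu'\le C_Z/n$. Schur's test and (A.1) prove (a). ■

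### A perturbation that cannot be seen

All lower bounds use Gaussian innovations. Let $U$ be uniform on $[0,2\pi]$, and let $z_0$ be a zero of the Bessel function $J_0$.

**Lemma A.1.** *Let $g_0>0$ and $\chi$ be real, even trigonometric polynomials such that $g_0\chi$ has degree at most $T$. For real $a$ with $\|a\chi\|_\infty\le1/2$, put*
$$Z(\nu)=\log\big|1+a\chi(\nu)\exp\{i(U+z_0\cos4\pi T\nu)\}\big|^2.$$
*Then $Z$ is even and $EZ=0$. The model $F=\log g_0+Z$ gives the data the same law as the model with common spectrum $g_0(1+a^2\chi^2)$.*

**Proof.** Evenness is clear, and $EZ=0$ by the mean value property of $\log|1+z|$. The two spectra differ by
$$2ag_0\chi\cos(U+z_0\cos4\pi T\nu).$$
The last factor has period $1/(2T)$ and mean $J_0(z_0)\cos U=0$. Its frequencies are thus nonzero multiples of $2T$, and the difference has no frequency $|k|<T$. For every value of $U$, the two Gaussian signals have the same covariance matrix. ■

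### Proof of the lower bound in Theorem 2.2

We treat the four terms of $R$ separately. We use the following consequence of the definition of the norm. If $N\ge1$ and $\|v^{(j)}\|_p\le tN^j$ for $0\le j\le\lfloor\beta\rfloor+1$, then
$$\|v\|_{\beta,p}\le CtN^\beta. \tag{A.10}$$
Also, if two models give the data the same law, every estimator has risk at least $\|f_1-f_2\|^2/4$ in one of them.

(i) Let $F$ be the constant $\pm\sigma/4$, with probabilities $1/2\pm t$. Compare $t=0$ with $t=cM^{-1/2}$. Both models satisfy (1.3). Even if the $F_m$ are observed, the Kullback–Leibler divergence is at most $Cc^2$. The two point method gives the term $\sigma^2/M$.

(ii) Take $Z=0$, a nonzero smooth $\phi$ supported in $(0,1)$ with $|\phi|\le1$, and $d=\lceil8(MT)^{1/(2\alpha+1)}\rceil$. For $\omega\in\{0,1\}^d$ and $|\nu|\le1/2$, put
$$f_\omega(\nu)=t\sum_{j=0}^{d-1}\omega_j\phi(2d|\nu|-j),\qquad t=cd^{-\alpha}.$$
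These functions satisfy (1.3) by (A.10). The covariance matrices have eigenvalues in $[e^{-t},e^t]$, so the divergence from white noise is at most $MTt^2\le c^2d$. The Varshamov–Gilbert bound and Theorem 2.5 of Tsybakov (2009) give a lower bound of order $t^2$. This is the second term.

(iii) The common spectra $1$ and $1+cT^{-\alpha}\cos2\pi T\nu$ give the data the same law. Both satisfy (1.3), by (A.10). This gives the term $T^{-2\alpha}$.

(iv) Let $\sigma>0$ and $1\le d\le T$. Apply Lemma A.1 with
$$g_0=1,\qquad\chi=K_d/d,\qquad a=c\,\sigma d^{1/p}T^{-\beta}.$$
Here $a\le c$, because $\beta>1/p$. We have $0\le\chi\le1$, $\|\chi\|_1=1/d$, and $\chi\ge4/\pi^2$ for $|\nu|\le1/(2d)$. Bernstein's inequality gives $\|\chi^{(j)}\|_{p'}\le(2\pi d)^jd^{-1/p'}$ for all $1\le p'\le\infty$.

By the chain rule and (A.10),
$$\|Z\|_{\beta,p}\le Cad^{-1/p}T^\beta\le\sigma/2$$
when $c$ is small. The first model of the lemma has $f=0$, and so belongs to $\mathcal P(\alpha',\beta,\sigma)$ for every $\alpha'>1/2$.

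The second model has no random effect, and its log spectrum is $f_1=\log(1+a^2\chi^2)$. The same calculation gives
$$\|f_1\|_{\alpha,2}\le Ca^2d^{\alpha-1/2},\qquad\|f_1\|\ge c'a^2d^{-1/2}.$$

If $p\ge4$, take $d=1$. Then $f_1$ satisfies (1.3), and $\|f_1\|^2$ is of order $\sigma^4T^{-4\beta}$.

If $p<4$, take $d=\lfloor(\sigma^2T^{-2\beta})^{-1/(\alpha+\kappa)}\rfloor$. We may assume $d\le T$, since otherwise the fourth term of $R$ is at most $T^{-2\alpha}$ and (iii) applies. Then
$$a^2d^{\alpha-1/2}=c^2\sigma^2T^{-2\beta}d^{\alpha+\kappa}\le c^2,$$
so $f_1$ satisfies (1.3). Its squared norm is at least a constant times $\sigma^4T^{-4\beta}d^{2\kappa}$, which is of the order of the fourth term. ■

### Proof of Corollary 2.3(b)

Use construction (iv) with $\alpha=\alpha_1$, $\beta=\beta_2$ and $\sigma=1$. The condition $2\beta_2<\alpha_1+\kappa$ ensures $d\le T$. The first model belongs to $\mathcal P(\alpha_2,\beta_2,1)$. The second has $Z=0$, and so belongs to $\mathcal P(\alpha_1,\beta_1,\sigma_1)$. This proves the lower bound.

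If $M\ge T^{2\alpha_2}$, Theorem 2.2 bounds the two minimax risks by
$$C\big(T^{-2\alpha_i}+T^{-4\alpha_i\beta_i/(\alpha_i+\kappa)}\big),\qquad i=1,2.$$
All four exponents strictly exceed $4\alpha_1\beta_2/(\alpha_1+\kappa)$. This follows from the assumptions and from the fact that $\alpha/(\alpha+\kappa)$ is strictly increasing in $\alpha$ when $\kappa>0$. ■

### Proof of Theorem 3.2

*Upper bounds.* Since $\alpha\ge\beta$, every small function has $L_1$ norm at most $C_ZT^{-2\beta}$. By (A.3), $|\langle w,\varphi_l\rangle|\le C_ZT^{-2\beta}$ for large $T$. Integrating (A.9) against $\prod_l\varphi_l(\nu_l)$ therefore gives
$$|E\widehat\theta-\theta|\le CT^{-2\beta}.$$
By Theorem 2.1, $\langle Y_l-F,\varphi_l\rangle$ tends to zero in mean square, uniformly on the class. By (A.7) it is bounded in every $L_k$, so it tends to zero in every $L_k$. Hölder's inequality and the independence of the signals yield
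$$E(\widehat\theta-\bar\theta)^2\le CT^{-4\beta}+o(1)/M.$$
Together with $E(\bar\theta-\theta)^2\le C/M$, this proves the positive assertions.

*Lower bounds.* Write $G(u)=\prod_l\langle u,\varphi_l\rangle$. Choose an even trigonometric polynomial $v$ that is not orthogonal to any $\varphi_l$. Put $g_0=1+tv$ and $u_0=\log g_0$, with $t>0$ fixed and so small that $G(u_0)\ne0$ and $\|u_0\|_{\alpha,2}+\|u_0\|_{\beta,p}\le1/4$. Mixing $F=0$ and $F=u_0$ as in (i) gives the term $1/M$.

The linear functional $G'(u_0)$ is nonzero, because $G'(u_0)u_0=qG(u_0)$. The squares of even trigonometric polynomials span a dense subspace of the even functions. So there is a fixed such polynomial $\chi$ with $G'(u_0)\chi^2\ne0$.

Apply Lemma A.1 with this $g_0$ and $\chi$, and with $a=cT^{-\beta}$. By (A.10), both models belong to the class when $c$ is small and $T$ is large. In the model with a common spectrum,
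$$\theta=G(u_0)+a^2G'(u_0)\chi^2+O(a^4).$$
In the other model, the term of $Z$ that is linear in $a$ has no frequency $|k|<T$, so $\langle Z,\varphi_l\rangle=O(a^2)$. Since $EZ=0$, we get $\theta=G(u_0)+O(a^4)$.

The two values of $\theta$ thus differ by at least a constant times $T^{-2\beta}$, while the data have the same law. This gives the term $T^{-4\beta}$. The argument with Jensen's inequality in the proof of Theorem 3.1 gives the last assertion. ■
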